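\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[A short proof of mixing for INGARCH processes]
{A short proof of absolute regularity for contractive non-stationary INGARCH(1,1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 60G10; secondary 60J05}

\begin{document}

\begin{abstract}
Doukhan, Leucht and Neumann showed that a Poisson INGARCH(1,1) process with independent covariates
is absolutely regular at a geometric rate if its intensities obey two contraction conditions and a
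drift condition. If the process is also stationary, then it is ergodic and its intensity is a function
of the past observations. We give a short proof of this theorem, with the same constants, which
constructs no coupled process. We also verify the conditions without a case analysis for linear models
that may have an explosive trend. For non-negative coefficients with sum at most $s<1$, and under
square-root moment assumptions, this gives the rate $s^{n/2}$.
\end{abstract}

\maketitle

\section{Introduction}
\label{S1}

Integer-valued GARCH (INGARCH) models carry the feedback mechanism of GARCH models over to
time series of counts. The count $Y_t$ is conditionally Poisson, and its intensity $\lambda_t$ is
computed from the previous count, the previous intensity and a covariate. The counts alone are in
general not Markovian, and the intensities need not be mixing, so the usual criteria for Markov chains
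do not apply directly.

\citet{Neu11} proved absolute regularity of the counts in the stationary contractive case.
\citet[Theorem~2.1]{DLN22} extended this to time-varying recursions with independent covariates,
under two contraction conditions and a drift condition. Their proof builds two copies of the process
in three phases: an independent phase, a contracting phase, and a phase of maximal coupling.
It then sums over the time of the first disagreement.

Here we prove the same theorem from one identity, obtained by conditioning on the first observation.
The identity shows that the probability of any future event is a Lipschitz function of the current
intensity, and that the Lipschitz constant shrinks by a fixed factor whenever the event is postponed
by one step. Arguments of this kind are classical for chains with complete connections
\citep{DF37,Nor68}. In the stationary case, we recover the intensity from the past observations by
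noting that the best approximation error $\delta$ satisfies $\delta\le L_1\delta$ with $L_1<1$.

Section~\ref{S2} introduces the conditions, derives the mixing bound and states the theorem.
Section~\ref{S3} treats the linear model with trend, and Section~\ref{S4} compares our arguments with
earlier ones. The remaining proofs are in Section~\ref{S5}.

\section{Assumptions and main results}
\label{S2}

Let $((Y_t,\lambda_t,Z_t))_{t\in\N_0}$ take values in $\N_0\times[0,\infty)\times\R^p$, and let
$(\F_t)$ be its natural filtration. The observation at time $t$ is
$X_t=(Y_t,Z_t)\in S:=\N_0\times\R^p$. The model is
\begin{equation}
\label{model}
Y_t\mid\F_{t-1}\sim\Pois(\lambda_t)\quad(t\ge1),\qquad
\lambda_{t+1}=f_t(X_t,\lambda_t)\quad(t\ge0),
\end{equation}
where $f_t\colon S\times[0,\infty)\to[0,\infty)$ is measurable, $\Pois(0)$ is the unit mass at~$0$,
and $Z_t$ is independent of $\F_{t-1}\vee\sigma(Y_t)$. Thus, given $\F_{t-1}$, the observation $X_t$
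has the law $\mu_{t,\lambda_t}$, where
\[
\mu_{t,\lambda}=\Pois(\lambda)\otimes\P^{Z_t}.
\]
The coefficients of absolute regularity are $\beta^X(n)=\sup_{k\ge0}\beta^X(k,n)$, $n\ge1$, with
\[
\beta^X(k,n)=\E\Big[\esssup_{B\in\sigma(X_{k+n},X_{k+n+1},\ldots)}
\big|\P(B\mid X_0,\ldots,X_k)-\P(B)\big|\Big].
\]

Fix a measurable function $d\colon[0,\infty)^2\to[0,\infty)$ with
\begin{equation}
\label{tv}
d_{TV}\big(\Pois(\lambda),\Pois(\lambda')\big)\le d(\lambda,\lambda')
\qquad\text{for all }\lambda,\lambda'\ge0,
\end{equation}
where $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$. The integrals of a $[0,1]$-valued function with respect to
$\mu_{t,\lambda}$ and $\mu_{t,\lambda'}$ then differ by at most $d(\lambda,\lambda')$.
We call $\varphi$ \emph{$K$-Lipschitz} if
$|\varphi(\lambda)-\varphi(\lambda')|\le K\,d(\lambda,\lambda')$ for all $\lambda,\lambda'\ge0$.

For $t\ge1$, let $Q_t(\lambda,\cdot)$ be the law of $(X_t,X_{t+1},\ldots)$ when the recursion is started
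at time $t$ with intensity $\lambda$. The conditional law of this sequence given $\F_{t-1}$ is then
$Q_t(\lambda_t,\cdot)$. For a measurable set $C\subseteq S^\N$ with sections $C_x=\{w\colon(x,w)\in C\}$,
conditioning on the first observation gives
\begin{equation}
\label{step}
Q_t(\lambda,C)=\E\,Q_{t+1}\big(f_t(X,\lambda),C_X\big),\qquad X\sim\mu_{t,\lambda}.
\end{equation}
We apply this identity once for each of the two contraction conditions.
\medskip

\begin{itemize}
\item[{\bf (A1)}] There is an $L_1\in[0,1)$ such that, for all $t\ge1$, all $\lambda,\lambda'\ge0$ and
$X\sim\mu_{t,\lambda}$,
\[
\E\,d\big(f_t(X,\lambda),f_t(X,\lambda')\big)\le L_1\,d(\lambda,\lambda').
\]
\end{itemize}

Put $K=1/(1-L_1)$. We claim that $Q_t(\cdot,C)$ is $K$-Lipschitz for all $t$ and $C$.
Suppose first that $C$ depends only on the first $m$ coordinates. We use induction on $m$,
for all $t$ at once. For $m=0$ the function is constant. For $m\ge1$, put
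$u(x,\lambda)=Q_{t+1}(f_t(x,\lambda),C_x)\in[0,1]$, and note that $C_x$ depends only on the first
$m-1$ coordinates. With $X\sim\mu_{t,\lambda}$ and $X'\sim\mu_{t,\lambda'}$, we get from \eqref{step},
the induction hypothesis, \eqref{tv} and (A1) that
\begin{align*}
|Q_t(\lambda,C)-Q_t(\lambda',C)|
&\le\E|u(X,\lambda)-u(X,\lambda')|+|\E u(X,\lambda')-\E u(X',\lambda')|\\
&\le K\,\E\,d\big(f_t(X,\lambda),f_t(X,\lambda')\big)+d(\lambda,\lambda')\\
&\le(KL_1+1)\,d(\lambda,\lambda')\;=\;K\,d(\lambda,\lambda').
\end{align*}
The sets $C$ that satisfy this inequality form a monotone class, so the claim holds for all
measurable~$C$.
\medskip

\begin{itemize}
\item[{\bf (A2)}] There is an $L_2\in[0,1)$ such that, for all $t\ge1$ and all $\lambda,\lambda'\ge0$,
some pair $(X,X')$ with $X\sim\mu_{t,\lambda}$ and $X'\sim\mu_{t,\lambda'}$ satisfies
\[
\E\,d\big(f_t(X,\lambda),f_t(X',\lambda')\big)\le L_2\,d(\lambda,\lambda').
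\]
\end{itemize}

Every section of $S\times C$ equals $C$. With the pair from (A2), identity \eqref{step} therefore gives
\[
Q_t(\lambda,S\times C)-Q_t(\lambda',S\times C)
=\E\big[Q_{t+1}(f_t(X,\lambda),C)-Q_{t+1}(f_t(X',\lambda'),C)\big].
\]
So if $Q_{t+1}(\cdot,C)$ is $K'$-Lipschitz, then $Q_t(\cdot,S\times C)$ is $L_2K'$-Lipschitz.
Applying this $j$ times, we arrive at the key estimate.

\begin{prop}
\label{P}
Under \eqref{model}, \eqref{tv}, (A1) and (A2), the function $Q_t(\cdot,S^j\times C)$ is
$KL_2^j$-Lipschitz for all $t\ge1$, $j\ge0$ and measurable $C\subseteq S^\N$.
\end{prop}

Now let $B=\{(X_{k+n},X_{k+n+1},\ldots)\in C\}$ and $\varphi=Q_{k+1}(\cdot,S^{n-1}\times C)$, and let
$\nu$ be the law of $\lambda_{k+1}$. Then
\[
|\P(B\mid\F_k)-\P(B)|=\Big|\varphi(\lambda_{k+1})-\int\varphi\,{\rm d}\nu\Big|
\le KL_2^{n-1}\int d(\lambda_{k+1},\lambda')\,\nu({\rm d}\lambda').
\]
The right-hand side does not involve $B$. We condition on $X_0,\ldots,X_k$, take the supremum over $B$
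and integrate. With $(\lambda_t')$ an independent copy of $(\lambda_t)$, this yields
\begin{equation}
\label{beta}
\beta^X(k,n)\le KL_2^{n-1}\,\E\,d(\lambda_{k+1},\lambda_{k+1}').
\end{equation}
The last expectation is controlled by the drift condition.
\medskip

\begin{itemize}
\item[{\bf (A3)}] There are $L_3\in[0,1)$ and $M_0,M_1\in[0,\infty)$ such that
\begin{itemize}
\item[(i)] $\E\,d(\lambda_0,\lambda_0')\le M_0$,
\item[(ii)] $\E\big(d(\lambda_{t+1},\lambda_{t+1}')\mid\lambda_t,\lambda_t'\big)
\le L_3\,d(\lambda_t,\lambda_t')+M_1$ for all $t\ge0$.
\end{itemize}
\end{itemize}
\medskip

The number $M=M_1/(1-L_3)+M_0$ satisfies $M_0\le M$ and $L_3M+M_1\le M$. Hence
$\E\,d(\lambda_t,\lambda_t')\le M$ for all $t$, and part~(i) of the theorem is proved.

\begin{thm}[Doukhan, Leucht and Neumann]
\label{T}
Assume \eqref{model}, \eqref{tv} and (A1)--(A3).
\begin{itemize}
\item[(i)] For all $n\ge1$,
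\[
\beta^X(n)\le\frac{L_2^{n-1}}{1-L_1}\Big(\frac{M_1}{1-L_3}+M_0\Big).
\]
\item[(ii)] Let the process moreover be two-sided and strictly stationary, with $\F_t$ generated by
the whole past up to time $t$. Then there is a measurable $g\colon S^\N\to[0,\infty)$ such that
\[
\lambda_t=g(X_{t-1},X_{t-2},\ldots)\qquad\text{a.s. for all }t\in\Z,
\]
and $((Y_t,\lambda_t,Z_t))_{t\in\Z}$ is ergodic.
\end{itemize}
\end{thm}

\begin{rem}
These are the hypotheses of \citet{DLN22}, except that our $d$ need be neither a metric nor bounded.
We have also adjusted two indices to the way they are used in that paper. First, $f_t$ carries the
time index of its arguments, so that it is paired with $Z_t$ both in the recursion and in (A1), (A2).
Second, (A3)(ii) includes $t=0$. The original proof uses this case too, and it cannot be dropped.
Otherwise $\lambda_0=0$, $\lambda_1=Z_0$ uniform on $\{0,1\}$ and $f_t=0$ for $t\ge1$ would allow
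$M_0=M_1=0$, although $\beta^X(1)>0$.
\end{rem}

\section{Example: linear Poisson-INGARCH processes with trend}
\label{S3}

The principal application of Theorem~\ref{T} is the model
\begin{equation}
\label{lin}
\lambda_{t+1}=a_tY_t+b_t\lambda_t+Z_t,\qquad a_t,b_t,Z_t\ge0,
\end{equation}
in which $Z_t$ may, for instance, be a deterministic trend of arbitrary growth.
\citet[Corollary~3.2]{DLN22} obtain $\beta^X(n)=O(\rho^n)$ for some $\rho<1$. They take for $d$ the
minimum of $|\sqrt\lambda-\sqrt{\lambda'}|$ and a multiple of $|\lambda-\lambda'|$. Their verification
of (A2) has three cases, the last of which splits into three further terms. We use instead a multiple
of $|\sqrt{\lambda+c}-\sqrt{\lambda'+c}|$. This reduces (A2) to a bound on one derivative and makes the
rate explicit.

\begin{cor}
\label{C}
Let \eqref{model} hold with the recursion \eqref{lin}. Suppose that
$Y_0\mid\lambda_0\sim\Pois(\lambda_0)$, that $Z_0$ is independent of $(Y_0,\lambda_0)$, and that
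\begin{itemize}
\item[(i)] $s:=\sup_t(a_t+b_t)<1$,
\item[(ii)] $V:=\sup_t\E|\sqrt{Z_t}-\E\sqrt{Z_t}|<\infty$,
\item[(iii)] $\E\sqrt{\lambda_0}<\infty$.
\end{itemize}
Then, with $c=1/(1-s)$ and for all $n\ge1$,
\[
\beta^X(n)\le\frac{4\sqrt{1+c}}{1-\sqrt s}\Big(\frac{1+V}{1-\sqrt s}+\E\sqrt{\lambda_0}\Big)\,s^{(n-1)/2}.
\]
\end{cor}

\begin{rem}
Under these assumptions the base $\sqrt s$ cannot be lowered. Take $a_t=s\in(0,1)$, $b_t=Z_t=0$, and
let $\P(\lambda_0=s^{-j})$ be proportional to $s^{j/2}/j^2$, $j\ge1$. Given $\lambda_0=s^{-n}$, the count
$Y_n$ has mean~$1$ and variance $1+s+\cdots+s^n\le c$. By the Cauchy--Schwarz inequality it is then
positive with probability at least $1/(1+c)$. Since $Y_0=0$ forces $Y_n=0$, we obtain
$\beta^X(n)\ge\P(Y_0=0)\,\P(Y_n>0)\ge\gamma\,s^{n/2}/n^2$ for some $\gamma>0$.
\end{rem}

\section{Relation to previous work}
\label{S4}

Theorem~\ref{T} and its conditions are due to \citet{DLN22}. Its prototype is Theorem~3.1 of
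\citet{Neu11}. From these papers we retain the reduction to two independent intensities, the use
of (A3), and the deduction of ergodicity from the representation of $\lambda_t$. Both papers prove the
mixing bound by coupling, as do \citet{DL16}, \citet{DN19} and \citet{DNT23} for related models.

The two steps behind Proposition~\ref{P} are old devices. The recursion $K\mapsto L_1K+1$ for Lipschitz
constants is an inequality of the type introduced by \citet{DF37}. It is a standard tool for
time-homogeneous random systems with complete connections; see \citet{Nor68} and \citet{IG90}.
That a contracting one-step coupling shrinks Lipschitz constants is the easy half of Kantorovich duality;
see e.g.\ \citet{Oll09}. Our contribution is the observation that together they give the full
non-stationary theorem. They are the dual counterparts of the last two coupling phases, which explains
why the constants agree. In the dual form there is no joint process to construct, no maximal coupling,
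and no sum over first disagreements. Moreover, (A2) is used for one fixed pair $(\lambda,\lambda')$ at
a time, so its couplings need not be chosen measurably in $(\lambda,\lambda')$.

For part~(ii), the earlier proofs define $g$ through backward iterates of the recursion along a
subsequence. Our argument rests on the same forgetting of the initial value, but needs only a single
step of the recursion.

The square-root scale for explosive models was proposed by \citet{DLN22}, who also point out its kinship
with the shifted root of \citet{Ans48}. \citet[Theorem~2.1]{DNT23} use the unshifted root for
multivariate models. In dimension one, with constant coefficients, their condition reads
$2\sqrt a+\sqrt b<1$. The shift by $c=1/(1-s)$ reaches the whole range $a+b<1$.
We do not revisit the log-linear model of \citet{DLN22}, which is handled there by a separate argument,
or their test for a trend.

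\section{Proofs}
\label{S5}

\begin{proof}[Proof of Theorem~\ref{T}(ii)]
Let
\[
\delta=\inf_g\,\E\,d\big(\lambda_t,g(X_{t-1},X_{t-2},\ldots)\big),
\]
where $g$ runs over all measurable maps $S^\N\to[0,\infty)$. By stationarity, $\delta$ does not depend
on~$t$. By (A3)(i) and Fubini's theorem some constant $g$ gives a finite value, so $\delta<\infty$.
For any $G=g(X_0,X_{-1},\ldots)$, the variable $f_1(X_1,G)$ is a function of $(X_1,X_0,\ldots)$.
Applying (A1) conditionally on $\F_0$, we get
\begin{equation}
\label{delta}
\delta\le\E\,d\big(\lambda_2,f_1(X_1,G)\big)\le L_1\,\E\,d(\lambda_1,G).
\end{equation}
Hence $\delta\le L_1\delta$, that is, $\delta=0$. Comparing the Poisson masses at zero in \eqref{tv}
gives $|e^{-\lambda}-e^{-\lambda'}|\le d(\lambda,\lambda')$. Thus $e^{-\lambda_1}$ is an $L^1$-limit of
$\sigma(X_0,X_{-1},\ldots)$-measurable variables, and is therefore a.s.\ equal to such a variable.
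This gives the representation for $t=1$, and by stationarity for all~$t$.

By part~(i), the stationary process $(X_t)_{t\in\Z}$ is mixing, hence ergodic. The process
$((Y_t,\lambda_t,Z_t))_{t\in\Z}$ is a.s.\ its image under a measurable map that commutes with the shift,
so it is ergodic too.
\end{proof}

\begin{rem}
Truncation shows that (ii) holds for every stationary solution under \eqref{tv}, (A1) and (A2), whether
or not it satisfies (A3). Define $\delta(r)$ like $\delta$, with $\min\{1,rd\}$ in place of~$d$.
By Jensen's inequality, \eqref{delta} becomes $\delta(r)\le\delta(L_1r)$. Hence
$\delta(1)\le\E\min\{1,L_1^m\,d(\lambda_0,0)\}\to0$ as $m\to\infty$, which suffices for the representation.
Since $0\le\varphi\le1$, the proof of \eqref{beta} likewise gives
$\beta^X(n)\le\E\min\{1,KL_2^{n-1}d(\lambda_0,\lambda_0')\}\to0$.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{C}]
Put
\[
\psi(\lambda)=\sqrt{\lambda+c},\qquad\kappa=2\sqrt{1+c},\qquad
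d(\lambda,\lambda')=\kappa\,|\psi(\lambda)-\psi(\lambda')|.
\]
Let $\lambda>\lambda'$. The total variation distance between $\Pois(\lambda)$ and $\Pois(\lambda')$ is at
most $\lambda-\lambda'$ \citep[Lemma~5.1]{Neu11} and at most
$\sqrt{2/e}\,(\sqrt\lambda-\sqrt{\lambda'})$ \citep[formula~(5)]{Roo03}. It is therefore at most
\[
\frac{\lambda-\lambda'}{\max\{1,\sqrt\lambda\}}\le\kappa\,\frac{\lambda-\lambda'}{2\psi(\lambda)}
\le d(\lambda,\lambda'),
\]
which proves \eqref{tv}. Adding the same non-negative number under two square roots does not increase
their distance. In particular,
\begin{equation}
\label{root}
|\psi(\theta\lambda+w)-\psi(\theta\lambda'+w)|\le\sqrt\theta\,|\psi(\lambda)-\psi(\lambda')|
\qquad(0\le\theta\le1,\ w\ge0).
\end{equation}
Fix $t$ and write $a=a_t$, $b=b_t$ and $q=a+b\le s$.
\medskip

\noindent\emph{(A1):} Inequality \eqref{root} with $\theta=b$ gives $L_1=\sqrt s$.
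\medskip

\noindent\emph{(A2):} For $Y\sim\Pois(\lambda)$, put $U=aY+b\lambda+c$ and $h(\lambda)=\E\sqrt U$.
Given $\lambda>\lambda'$, realize $Y$ as the sum of $Y'\sim\Pois(\lambda')$ and an independent
$\Pois(\lambda-\lambda')$ variable, and use the same independent covariate in $X$ and $X'$.
By \eqref{root} with $\theta=1$, and since $Y\ge Y'$, the expectation in (A2) is at most
$\kappa(h(\lambda)-h(\lambda'))$. So (A2) holds with $L_2=\sqrt s$ once we show that $h'\le\sqrt s\,\psi'$.

Write $U=a(Y+1)+v$ with $v=b\lambda+c-a>0$. The Poisson identity
$\lambda\,\E\phi(Y+1)=\E[Y\phi(Y)]$, familiar from \citet{Che75}, gives
\[
(a\lambda+v)\,\E\frac1U=\E\frac{aY}{aY+v}+\E\frac{v}{aY+a+v}\le1.
\]
Since $c-a\ge c-1=sc$, we have $a\lambda+v\ge q(\lambda+c)$, and so $q\,\E U^{-1}\le1/(\lambda+c)$.
Differentiating the Poisson series term by term, we conclude that
\[
h'(\lambda)=\E\big[\sqrt{U+a}-\sqrt U\big]+\frac b2\,\E U^{-1/2}
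\le\frac q2\,\big(\E U^{-1}\big)^{1/2}
\le\frac{\sqrt q}{2\sqrt{\lambda+c}}\le\sqrt s\,\psi'(\lambda).
\]

\noindent\emph{(A3):} Part (i) holds with $M_0=2\kappa\,\E\sqrt{\lambda_0}$. For part (ii), note that
\[
\E\big(|\psi(\lambda_{t+1})-\psi(q\lambda_t+Z_t)|\,\big|\,\lambda_t\big)
\le\frac{a\,\E(|Y_t-\lambda_t|\mid\lambda_t)}{\psi(q\lambda_t)}
\le\frac{a\sqrt{\lambda_t}}{\sqrt{q\lambda_t+c}}\le1,
\]
and the same holds for an independent copy of the process. Moreover, by \eqref{root} and the sentence
preceding it,
\[
|\psi(q\lambda_t+Z_t)-\psi(q\lambda_t'+Z_t')|
\le\sqrt s\,|\psi(\lambda_t)-\psi(\lambda_t')|+\big|\sqrt{Z_t}-\sqrt{Z_t'}\big|.
\]
The last term is independent of $(\lambda_t,\lambda_t')$ and has mean at most $2V$. Hence (A3) holds with
$L_3=\sqrt s$ and $M_1=2\kappa(1+V)$, and Theorem~\ref{T}(i) gives the assertion.
\end{proof}

\end{document}
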